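# Gates Leave No Outliers: Why Are Random Subframes Well Conditioned?

Claude

*Autonomous unpublished manuscript*

## Abstract

Haikin, Zamir and Gavish conjectured that a random subset of a structured tight frame has the same limiting singular values as a random subset of a Haar-distributed frame. This is known for the bulk of the spectrum. We prove it for the extreme singular values, which determine the condition number. We treat random selection as a multiplicative gate, so that the Gram matrix of a subframe is a Hadamard product, like the kernel of a gated linear unit. The spectrum of such a product turns out to be controlled by principal submatrices of logarithmic size. This gives the conjectured edges for all unit-norm tight frames of $n$ vectors with coherence $o(1/\log n)$, a condition that cannot be relaxed to $O(1/\log n)$. We also obtain the limit in Tropp's quartercircle conjecture, remove the logarithmic loss in the size of well-conditioned random subdictionaries, and find the optimal constant for random paving.

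## 1 Introduction

Choosing columns at random is a classical way to extract a well-conditioned system from a redundant one [1, 2]. It underlies average-case results in sparse approximation and erasure coding.

Let $F$ be a tight frame of $n$ unit vectors in $\mathbb C^m$, and let $F_T$ consist of $s$ random columns, where $m/n\to\gamma$ and $s/m\to y$. For a Haar-distributed frame, the squared singular values of $F_T$ follow Wachter's MANOVA law [3, 4]. The nontrivial singular values fill the interval with endpoints

$$\sigma_\pm=\Big|\sqrt{1-\gamma y}\pm\sqrt{y(1-\gamma)}\Big|. \tag{1}$$

Haikin, Zamir and Gavish [5] observed the same behavior numerically for equiangular and other deterministic frames, and conjectured that it is universal. Tropp [6] had earlier conjectured the corresponding value for the norm of a random square Fourier submatrix.

The limiting distribution has since been established [7–9]. It does not determine the condition number, because a single outlier can make $F_T$ singular. To our knowledge, convergence of the extreme singular values has remained open. The available general bounds guarantee good conditioning only for $s\lesssim m/\log n$ [10, 11].

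Our starting point is the analysis of gated linear units (GLU) by Lyu et al. [12]. They observe that a gate replaces a kernel $K$ by a Hadamard product with a normalized Gram matrix,

$$\tilde K=K\odot XX^*.$$

They argue that this contracts the spectrum, and they connect the effect to diagonal dominance. Selecting columns is also a gate, with $X$ a single column of zeros and ones. We therefore ask two questions about general gated kernels: *(1) which interval must contain the spectrum?* and *(2) are its endpoints reached?*

**We find that (1) diagonal dominance on submatrices of size about $\log n$ confines the whole gated spectrum to an explicit interval, and (2) for tight frames this interval is exact and agrees with (1).**

The paper makes three contributions.

- We prove a nonasymptotic spectral bound for gated kernels with sharp constants (Sec. 3).
- We prove the edge form of the Haikin–Zamir–Gavish conjecture under an optimal coherence condition, and deduce Tropp's quartercircle limit (Sec. 4).
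- We derive an optimal random paving bound, and the limits of the extreme singular values for random product vectors with any number of factors (Sec. 5).

Earlier work is reviewed in App. A. Complete proofs are in Apps. B and C.

## 2 Preliminary

We write $K_S$ for a principal submatrix of a square matrix and $F_S$ for a set of columns of a frame. Eigenvalues and singular values are in decreasing order. "With high probability" means with probability tending to one.

### 2.1 Gates and Gated Kernels

A *gate of rate* $p\in(0,1)$ is a sequence of independent random vectors $x_1,\dots,x_n\in\mathbb C^d$ with

$$\|x_i\|\in\{0,1\},\qquad \mathbb E\,x_ix_i^*=pI_d.$$

Its open set is $T=\{i:x_i\ne0\}$. For a deterministic Hermitian matrix $K$, the *gated kernel* is

$$\tilde K=(K_{ij}\,x_i^*x_j)_{i,j\in T}.$$

There are two main examples.

- **Linear gate.** Each $x_i$ is an isotropic unit vector, and $p=1/d$. This is the structure in [12], except that our gate is independent of the kernel.
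- **Selection gate.** Here $d=1$ and $x_i$ is Bernoulli$(p)$, so $\tilde K=K_T$.

### 2.2 Frames and Local Diagonal Dominance

A matrix $F\in\mathbb C^{m\times n}$ is a *tight frame* if $FF^*=(n/m)I$. Its restricted isometry constant is

$$\delta_k(F)=\max_{|S|\le k}\|F_S^*F_S-I\|.$$

We call a sequence of frames *locally dominant* if $\delta_k(F)\to0$ for some $k=k_n$ with $k/\log n\to\infty$.

Suppose the columns $f_i$ have unit norm and coherence $\mu=\max_{i\ne j}|f_i^*f_j|$. Gershgorin's theorem gives $\delta_k\le(k-1)\mu$, so $\mu\log n\to0$ implies local dominance. This covers all equiangular tight frames and all unions of mutually unbiased bases as $m\to\infty$, since they have $\mu\le m^{-1/2}$ and $n\le m(m+1)$.

### 2.3 The MANOVA Edges

For $a\in[0,1]$, put $\theta_a=\arcsin\sqrt a$. Define

$$R(a,p)=\sin^2\min\{\theta_a+\theta_p,\tfrac\pi2\},\qquad L(a,p)=\sin^2\max\{\theta_a-\theta_p,0\}.$$

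Thus $R=\big(\sqrt{a(1-p)}+\sqrt{p(1-a)}\big)^2$ when $a+p\le1$, and $L=\big(\sqrt{a(1-p)}-\sqrt{p(1-a)}\big)^2$ when $p\le a$. The function $R$ is symmetric and nondecreasing, and

$$L(a,p)=1-R(1-a,p),\qquad \sqrt{R(a,p)}\le\sqrt a+\sqrt p,\qquad \sqrt{L(a,p)}\ge\sqrt a-\sqrt p. \tag{2}$$

The inequalities hold because $\theta\mapsto\sin\min\{\theta,\pi/2\}$ is subadditive.

Our limits for frames are taken in the regime

$$m\to\infty,\qquad m/n\to\gamma\in[0,1),\qquad y>0,\quad \gamma y<1. \tag{3}$$

## 3 Conditioning of Gated Kernels: Small Submatrices Control the Whole Spectrum

### 3.1 A Gated Kernel Has No Outliers

**Problem setup.** Let $0\preceq K\preceq I_n$ and $k\ge2$. Suppose that every principal submatrix of $K$ of size at most $k$ has its spectrum in $[a,b]\subset[0,1]$. Apply a gate of rate $p$, and write $R=R(b,p)$.

**Theorem 3.1.** *For $0<\varepsilon\le1$, each of the following holds with probability at least $1-4ne^{-k\sqrt\varepsilon}$.*

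1. *All eigenvalues of $\tilde K$ lie in $[L(a,p)-\varepsilon R,\ (1+\varepsilon)R]$.*
2. *If $K$ is a projection of rank $m\ge1$ and the gate is a selection gate, then $\lambda_m(\tilde K)\ge L(p,b)-\varepsilon R$. Here $\lambda_m(\tilde K)=0$ if $|T|<m$.*

For incoherent kernels the bound takes a simple form.

**Corollary 3.2.** *Let $K$ be positive semidefinite, with unit diagonal and off-diagonal entries of modulus at most $\mu$, where $0<\mu\log n\le1/8$. Suppose that $y:=p\|K\|\le1$. With probability at least $1-4n^{-3}$, every eigenvalue of $\tilde K$ is within $14(\mu\log n)^{2/3}$ of*

$$\big[(1-\sqrt y)^2,\ (1+\sqrt y)^2\big].$$

Take $K=F^*F$ for any dictionary $F$ with unit columns, tight or not. For fixed $y<1$ and $\mu\le c(y)/\log n$, a random subdictionary of expected size $yn/\|F\|^2$ then has bounded condition number. Under a coherence assumption of the same order, the earlier bounds allow only $O\big(n/(\|F\|^2\log n)\big)$ columns [10, 11]. The value $(1-\sqrt y)^2$ is the one that Spielman and Srivastava [13] guarantee for a carefully constructed subset.

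### 3.2 Proof Sketch of Theorem 3.1

**1) Testing on functions of low degree.** Consider vectors $f=(f_1,\dots,f_n)$ that are functions of the gates. Split each $f_i$ into its average over $x_i$ and a remainder.

If $f$ lies in the range of the gate, the averages carry at most a fraction $p$ of its squared norm. If $f=K^{1/2}u$, where $u$ is a sum of functions of at most $k$ gates, the remainders have squared norm at most $b\|u\|^2$. These two facts bound the angle between the two kinds of vectors, which produces $R(b,p)$.

**2) Passing to the spectrum.** A polynomial of degree below $k$ in the gated kernel creates only such low-degree functions. A Chebyshev polynomial of degree much larger than $\log n$ is enough to detect a single outlier.

### 3.3 The Interval Cannot Be Narrowed

**Proposition 3.3.** *Let $F$ be locally dominant tight frames in regime (3), and apply gates of rate $p$ with $pn/m\to y$. For every nonempty open interval $\mathcal I\subset(\sigma_-^2,\sigma_+^2)$ there is $c>0$ such that, with high probability, the gated kernel of $F^*F$ has at least $c\,md$ eigenvalues in $\mathcal I$.*

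### 3.4 An Intuitive View: A Linear Gate Acts Like Subsampling

The interval in Theorem 3.1 depends on the gate only through its rate. A $d$-dimensional linear gate therefore gives the same bounds as keeping a $1/d$ fraction of the samples. For a kernel with unit diagonal and off-diagonal entries $o(1/\log n)$, Theorem 3.1 and (2) give, with high probability,

$$\lambda_{\max}(\tilde K)\le(1+o(1))\Big(1+\sqrt{\lambda_{\max}(K)/d}\Big)^2.$$

This is the factor-$d$ reduction of a large eigenvalue described in [12], here for an independent gate.

## 4 Random Subframes: From Gated Kernels to the MANOVA Edges

### 4.1 The Extreme Singular Values

The selection gate gives our main result.

**Theorem 4.1.** *Let $F$ be locally dominant tight frames in regime (3). Let $T$ be a uniformly random set of $s$ columns, where $s/m\to y$. The following limits hold in probability.*

1. *$\sigma_{\min\{s,m\}}(F_T)\to\sigma_-$.*
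2. *If $\gamma(1+y)\le1$, then $\sigma_1(F_T)\to\sigma_+$.*
3. *If $\gamma(1+y)>1$, then the first $s+m-n$ singular values equal $\sqrt{n/m}$, and the next one tends to $\sigma_+$.*

In particular, if $y\ne1$ and $\gamma(1+y)\le1$, the condition number of $F_T$ tends to $\sigma_+/\sigma_-$. The theorem applies whenever the columns have unit norm and $\mu=o(1/\log n)$. This condition is optimal in the following sense.

**Proposition 4.2.** *There are tight frames with unit columns, $\gamma=1/2$ and $\mu=O(1/\log n)$ for which $m/2$ random columns are linearly dependent with high probability, although $\sigma_->0$.*

### 4.2 The Quartercircle Law

**Corollary 4.3.** *Let $U$ be $n\times n$ unitary matrices with $\max|U_{ij}|=o(\log^{-3/2}n)$. Choose row and column sets $\Omega,T$ independently and uniformly, of sizes satisfying $|\Omega|/n\to\gamma$ and $|T|/n\to p$, where $\gamma,p\in(0,1)$. Then $\|U_{\Omega T}\|\to\sqrt{R(\gamma,p)}$ in probability and in expectation.*

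For the Fourier matrix and $\gamma=p\le1/2$, the limit is $2\sqrt{p(1-p)}$, as conjectured in [6].

The Gram matrix of the corresponding spikes and sines has smallest eigenvalue $1-\|U_{\Omega T}\|$. This stays bounded away from zero exactly when $\gamma+p<1$. Previously, good conditioning was known for sufficiently small densities [6].

## 5 Paving and Repeated Gating

### 5.1 Random Paving

**Corollary 5.1.** *Let $A\in\mathbb C^{n\times n}$ satisfy $\|A\|\le1$ and $\max|A_{ij}|=o(1/\log n)$. Fix $r\ge2$, and assign the indices independently and uniformly to classes $T_1,\dots,T_r$. With high probability,*

$$\max_j\|A_{T_j}\|\le\frac{2\sqrt{r-1}}r+o(1).$$

*Normalized symmetric conference matrices attain this constant.*

Thus about $4/\varepsilon^2$ random classes give norm $\varepsilon$. The earlier theorems require entries at most $(\log n)^{-1-\eta}$ [1, 14], and the bound in [14] uses of order $\varepsilon^{-2-2/\eta}$ classes.

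### 5.2 Random Product Vectors

The case $\gamma=0$ of Theorem 4.1 yields a Bai–Yin law whose only hypothesis, beyond isotropy, concerns pairs of samples.

**Theorem 5.2.** *Let $\psi_1,\psi_2,\dots$ be i.i.d. unit vectors in $\mathbb C^m$ with $\mathbb E\psi_1\psi_1^*=I/m$. Suppose that, for some $\mu=o(1/\log m)$,*

$$\mathbb P(|\psi_1^*\psi_2|>\mu)=o(m^{-2}\log^{-4}m).$$

*If $m\to\infty$ and $s/m\to y\in(0,\infty)$, then the largest and the $\min\{s,m\}$-th singular values of $[\psi_1,\dots,\psi_s]$ tend in probability to $1+\sqrt y$ and $|1-\sqrt y|$.*

As noted in [12], gating multiplies the cosines between samples. Repeated gating therefore preserves the moment bounds that imply this hypothesis.

**Corollary 5.3.** *The conclusion of Theorem 5.2 holds for $\psi=x^{(1)}\otimes\dots\otimes x^{(\ell)}$ whenever $m=d^\ell\to\infty$, if the factors are independent and either*

1. *uniform on the unit sphere of $\mathbb R^d$ or $\mathbb C^d$, with $d\ge2$; or*
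2. *uniform on $\{\pm d^{-1/2}\}^d$, with $d\ge105$.*

No relation between $d$ and $\ell$ is needed. In particular, the result covers random product states of many qubits.

## 6 Conclusion

We viewed column selection as a multiplicative gate and showed that local diagonal dominance controls the whole spectrum of a gated kernel. This determines the limiting extreme singular values of random subframes under an optimal coherence condition. We have not proved the finer predictions of [5] on convergence rates, nor the inequality that [6] conjectures for each finite $n$. The fluctuations at the edges are a natural next question.

# Appendix

## A Related Works

### A.1 Random Subframes

The MANOVA limit of the empirical distribution was proved for Fourier submatrices in [7] and for Paley frames in [8]. A general mechanism for the underlying asymptotic freeness appears in [15].

The closest work is by Kunisky [9], who proves the distributional part of the conjecture in [5]. He also gives a sufficient condition for convergence of the largest eigenvalue in a special case, and verifies it for unitarily invariant projections.

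The sharp concentration inequalities of [16] need summands that are small compared with their sum. In $\sum_{i\in T}f_if_i^*$, each summand has norm comparable to that of the whole sum.

### A.2 Hadamard Products

From [12] we take the view of gating as a Hadamard product that contracts the spectrum, its link to diagonal dominance, and the multiplication of cosines. We do not use its eigenvalue estimates. Deterministic lower bounds for Hadamard products appear in [17], and limiting distributions in [18].

For product vectors with fixed $\ell$ and growing $d$, the largest eigenvalue was found in [19]. Rudelson [20] obtained the order of the smallest singular value when $s$ is below $d^\ell$ by an iterated logarithm. For sign vectors, Corollary 5.3 removes that factor and gives the exact constant. It does not address his stronger $\ell_1$ estimate. The general Bai–Yin theorem of [21] assumes tail bounds for all projections of a sample.

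### A.3 Sources of the Method

We use the Hoeffding decomposition, in the form given in [22]. Treating multiplication by a random variable as an operator that raises and lowers degree is standard.

The splitting in Lemma B.1 imitates the splitting of reduced words used to bound norms on free groups [23]. For $K=\mathbf 1\mathbf 1^*/n$ and $p=1/2$, the lemma reduces to the classical eigenvalue bound for a Hamming ball; see [24]. Chebyshev polynomials are a familiar refinement of the trace method [25].

## B Bounding the Spectrum of a Gated Kernel

### B.1 Functions of Low Degree

Let $Q_1,\dots,Q_n$ be independent random orthogonal projections on $\mathbb C^d$ with $\mathbb EQ_i=pI$. Put $Q=\operatorname{diag}(Q_1,\dots,Q_n)$. For a gate we take $Q_i=x_ix_i^*$.

Let $\mathcal H$ be the Hilbert space of square-integrable functions $f=(f_1,\dots,f_n)$ of $Q$, with $f_i\in\mathbb C^d$ and

$$\|f\|^2=\mathbb E\sum_i|f_i|^2.$$

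Bounded random matrices act on $\mathcal H$ by multiplication.

Let $\mathbb E_i$ average over $Q_i$ alone. These operators are commuting orthogonal projections, so there is an orthogonal decomposition

$$f=\sum_{S\subset[n]}f^S,\qquad f^S=\prod_{i\in S}(1-\mathbb E_i)\prod_{i\notin S}\mathbb E_i\,f.$$

Let $\mathcal H_j$ consist of those $f$ with $f^S=0$ for $|S|>j$. Equivalently, $f$ is a sum of functions that each depend on at most $j$ of the $Q_i$. Hence $Q\mathcal H_j\subset\mathcal H_{j+1}$. Deterministic matrices commute with $f\mapsto f^S$ and preserve $\mathcal H_j$.

Define complementary orthogonal projections on $\mathcal H$ by

$$(\mathcal Ef)_i=\mathbb E_if_i,\qquad \mathcal D=1-\mathcal E.$$

Let $\Pi_S$ be the coordinate projection onto the blocks in $S$. Since $\mathbb E_if^S$ is zero for $i\in S$ and equals $f^S$ otherwise,

$$(\mathcal Df)^S=\Pi_Sf^S. \tag{4}$$

In particular, $\mathcal D$ and $\mathcal E$ preserve each $\mathcal H_j$.

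**Lemma B.1 (Angle bound).** *Let $0\preceq\mathbf K\preceq I_{nd}$ be deterministic, with $\|\Pi_S\mathbf K\Pi_S\|\le b\le1$ for $|S|\le k$. Then:*

1. *$\|Q\mathbf K^{1/2}u\|^2\le R(b,p)\|u\|^2$ for all $u\in\mathcal H_k$.*
2. *$\langle v,\mathbf Kv\rangle\le R(b,p)\|v\|^2$ for all $v\in\mathcal H_k$ with $Qv=v$.*

*Proof.* **1) The kernel side.** Let $\|u\|=1$ and $w=\mathbf K^{1/2}u$, so that $\|w\|\le1$. We have $\|\Pi_S\mathbf K^{1/2}\|^2=\|\Pi_S\mathbf K\Pi_S\|$. Therefore (4) gives

$$\|\mathcal Dw\|^2=\sum_{|S|\le k}\|\Pi_S\mathbf K^{1/2}u^S\|^2\le b.$$

**2) The gate side.** Let $v=Qv$ be any unit vector of $\mathcal H$, and put $h=\mathcal Ev$. The block $h_i$ is independent of $Q_i$, so

$$\|Qh\|^2=\sum_i\mathbb E\,h_i^*Q_ih_i=p\|h\|^2.$$

It follows that $\|h\|^2=\langle h,v\rangle=\langle Qh,v\rangle\le\sqrt p\,\|h\|$. Thus $\|\mathcal Ev\|^2\le p$.

**3) Combining the two.** Write $\|\mathcal Dw\|=\sin\phi$ and $\|\mathcal Ev\|=\sin\chi$, where $0\le\phi\le\theta_b$ and $0\le\chi\le\theta_p$. Then

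$$|\langle v,w\rangle|\le\|\mathcal Ev\|\|\mathcal Ew\|+\|\mathcal Dv\|\|\mathcal Dw\|\le\sin\chi\cos\phi+\cos\chi\sin\phi\le\sqrt{R(b,p)}.$$

Taking the supremum over $v$ proves the first claim.

For the second claim, apply the first to $u=\mathbf K^{1/2}v\in\mathcal H_k$. This gives

$$\|u\|^2=\langle v,Q\mathbf K^{1/2}u\rangle\le\sqrt{R(b,p)}\,\|v\|\|u\|.\qquad\blacksquare$$

### B.2 From Quadratic Forms to Eigenvalues

**Lemma B.2 (No outliers).** *Let $k\ge2$. Let an orthogonal projection $J$ and a bounded Hermitian matrix $M=JMJ$ be functions of $Q$. Suppose that:*

- *$M^jJz\in\mathcal H_k$ for every constant vector $z$ and every $0\le j\le k-1$;*
- *$\lambda_-\|v\|^2\le\langle v,Mv\rangle\le\lambda_+\|v\|^2$ for all $v=Jv\in\mathcal H_k$, where $\lambda_-<\lambda_+$.*

*Let $0<\varepsilon\le1$. With probability at least $1-4\,\mathbb E[\operatorname{rank}J]\,e^{-k\sqrt\varepsilon}$, all eigenvalues of $M$ on the range of $J$ are within $\varepsilon(\lambda_+-\lambda_-)$ of $[\lambda_-,\lambda_+]$.*

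*Proof.* Let $M'$ be the compression of $M$ to the closed subspace $\{v\in\mathcal H_k:Jv=v\}$. By the second hypothesis, its spectrum lies in $[\lambda_-,\lambda_+]$. By the first hypothesis and induction, $M^jJz=(M')^jJz$ for $j\le k-1$.

Let $C_{k-1}$ be the Chebyshev polynomial of the first kind, and set

$$q(t)=C_{k-1}\Big(\frac{2t-\lambda_+-\lambda_-}{\lambda_+-\lambda_-}\Big).$$

Since $|q|\le1$ on $[\lambda_-,\lambda_+]$, we have $\|q(M)Jz\|=\|q(M')Jz\|\le\|Jz\|$. Summing the squares over an orthonormal basis of constant vectors gives

$$\mathbb E\sum_\lambda q(\lambda)^2\le\mathbb E\operatorname{rank}J,$$

where $\lambda$ runs over the eigenvalues of $M$ on the range of $J$.

An eigenvalue outside the stated range contributes at least

$$C_{k-1}(1+2\varepsilon)^2\ge\tfrac14(1+2\sqrt\varepsilon)^{2(k-1)}\ge\tfrac14e^{k\sqrt\varepsilon}.$$

Here we used $C_j(t)\ge\frac12(t+\sqrt{t^2-1})^j$ for $t\ge1$, and $1+2t\ge e^t$ on $[0,1]$. Markov's inequality completes the proof. ∎

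### B.3 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* **1) General kernels.** Put $\mathbf K=K\otimes I_d$, $J=Q$ and $M=Q\mathbf KQ$. The vectors $e_i\otimes x_i$, for $i\in T$, form an orthonormal basis of the range of $Q$. In this basis $M$ has matrix $\tilde K$.

For constant $z$, we have $M^jJz=(Q\mathbf K)^jQz\in\mathcal H_{j+1}$. Apply Lemma B.1(2) to $\mathbf K$, and then to $I-\mathbf K$ with $1-a$ in place of $b$. By (2),

$$L(a,p)\|v\|^2\le\langle v,Mv\rangle\le R(b,p)\|v\|^2\qquad(v=Qv\in\mathcal H_k).$$

Since $\operatorname{rank}Q\le n$, Lemma B.2 proves the claim.

**2) Projections.** Take $J=K$ and $M=KQK$, so that $M^jJz\in\mathcal H_j$. Apply Lemma B.1(1) to $Q$, and then to $I-Q$, whose blocks have mean $1-p$. This gives

$$L(p,b)\|u\|^2\le\langle u,Mu\rangle\le R(b,p)\|u\|^2\qquad(u=Ku\in\mathcal H_k).$$

The matrices $KQK$ and $QKQ$ have the same nonzero eigenvalues. Hence the smallest eigenvalue of $M$ on the range of $K$ is $\lambda_m(\tilde K)$, and Lemma B.2 applies. ∎

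*Proof of Corollary 3.2.* Set

$$\varepsilon=(\mu\log n)^{2/3}\le\tfrac14,\qquad k=\lceil4\log n/\sqrt\varepsilon\rceil,\qquad \delta=(k-1)\mu\le4\varepsilon\le1.$$

Let $\Lambda=\|K\|\ge1$. By Gershgorin's theorem, Theorem 3.1 applies to $K/\Lambda$ with $a=(1-\delta)/\Lambda$ and $b=\min\{1,(1+\delta)/\Lambda\}$. From (2) and $y\le1$,

$$\Lambda R(b,p)\le(\sqrt{1+\delta}+\sqrt y)^2\le(1+\sqrt y)^2+2\delta\le6,$$

$$\Lambda L(a,p)\ge(\sqrt{1-\delta}-\sqrt y)_+^2\ge(1-\sqrt y)^2-2\delta.$$

The total error is at most $2\delta+6\varepsilon\le14\varepsilon$. The failure probability is at most $4n^{-3}$. ∎

### B.4 Proof of Proposition 3.3

Put $g=m/n$ and $\mathbf P=gF^*F\otimes I_d$, which is a projection of rank $md$. The gated kernel of $F^*F$ has the same nonzero eigenvalues as

$$M=\mathbf PQ\mathbf P/g.$$

Below, $j$ is fixed while $m\to\infty$, and implicit constants may depend on $j$.

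**1) Preliminary bounds.** We have $p=O(g)$, and Lemma B.1 applies with $b=g(1+\delta_k)$. By (2), $R(b,p)=O(g)$. The two parts of that lemma therefore give

$$\|\mathbf PQf\|=O(\sqrt g)\|f\|,\qquad \|Mf\|=O(1)\|f\|\qquad(f\in\mathcal H_j). \tag{5}$$

If $v=\mathcal Dv\in\mathcal H_k$, then (4) gives $(\mathcal D\mathbf Pv)^S=\Pi_S\mathbf P\Pi_Sv^S$. Hence

$$\|\mathcal D\mathbf Pv-gv\|\le g\delta_k\|v\|,\qquad \|\mathbf Pv\|^2=\langle v,\mathcal D\mathbf Pv\rangle\le g(1+\delta_k)\|v\|^2. \tag{6}$$

**2) A three-term recurrence.** Let $u_0$ be a constant unit vector in the range of $\mathbf P$. Define

$$v_j=(Q-p)\mathcal Eu_j,\qquad u_{j+1}=\mathbf Pv_j/g.$$

Then $u_j\in\mathcal H_j$, $\mathcal Ev_j=0$ and $\|v_j\|^2\le p\|u_j\|^2$. By (6) and induction, $\|u_j\|=O(1)$ and $\|v_j\|=O(\sqrt g)$. Since $\mathcal Eu_0=u_0$,

$$\langle u_0,u_j\rangle=\langle u_0,v_{j-1}\rangle/g=0\qquad(j\ge1). \tag{7}$$

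For $j\ge1$, (6) also gives

$$\mathcal Du_j=v_{j-1}+\eta_j,\qquad \eta_j\in\mathcal H_j,\quad \|\eta_j\|=o(\sqrt g).$$

It follows that $\mathbf P\mathcal Eu_j=c_ju_j+o(1)$, where $c_0=1$ and $c_j=1-g$ for $j\ge1$. Thus

$$w_j:=\mathbf PQ\mathcal Eu_j/g=u_{j+1}+(p/g)c_ju_j+o(1).$$

We have $Mu_0=w_0$. For $j\ge1$, use $Qv_{j-1}=(1-p)Q\mathcal Eu_{j-1}$ to obtain

$$Mu_j=w_j+(1-p)w_{j-1}+\mathbf PQ\eta_j/g.$$

The last term is $o(1)$ by (5). Since $p/g\to y$ and $p\to\gamma y$, we conclude that

$$Mu_j=u_{j+1}+\alpha_ju_j+\beta_ju_{j-1}+o(1), \tag{8}$$

where the error lies in $\mathcal H_{j+1}$ and

$$\alpha_0=y,\qquad \alpha_j=\alpha:=(1-\gamma y)+y(1-\gamma)\quad(j\ge1),$$

$$\beta_0=0,\qquad\beta_1=y(1-\gamma y),\qquad \beta_j=\beta:=y(1-\gamma y)(1-\gamma)\quad(j\ge2).$$

**3) The limiting measure.** Let $\mathcal J$ be the infinite Jacobi matrix with diagonal $\alpha_0,\alpha_1,\dots$ and off-diagonal $\sqrt{\beta_1},\sqrt{\beta_2},\dots$. Iterating (8), and using (5) and (7), gives

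$$\langle u_0,M^lu_0\rangle\to(\mathcal J^l)_{00}$$

for every fixed $l$, uniformly in $u_0$.

Now average over an orthonormal basis of the range of $\mathbf P$. The expected spectral distribution of $M$ on that range converges in moments to the spectral measure $\nu$ of $\mathcal J$ at its first basis vector. Since $\nu$ has compact support, the convergence is also weak.

The off-diagonal entries of $\mathcal J$ are positive, so that basis vector is cyclic and the support of $\nu$ is the spectrum of $\mathcal J$. Moreover, $\mathcal J$ is a finite-rank perturbation of a Jacobi matrix with constant entries. By Weyl's theorem on essential spectra, its spectrum contains

$$[\alpha-2\sqrt\beta,\ \alpha+2\sqrt\beta]=[\sigma_-^2,\sigma_+^2].$$

Hence $\nu(\mathcal I)>0$. The number $N$ of eigenvalues in $\mathcal I$ satisfies $\mathbb EN\ge(\nu(\mathcal I)-o(1))md$.

**4) Concentration.** Let $N^{(i)}$ be the count after resampling $x_i$. Resampling changes $M$ by rank at most two, so $|N-N^{(i)}|\le4$. The count is unchanged unless one of the two copies of $x_i$ is nonzero, which has probability at most $2pd$. The Efron–Stein inequality gives

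$$\operatorname{Var}N\le\tfrac12\sum_i\mathbb E(N-N^{(i)})^2\le16npd=O(md).$$

Chebyshev's inequality proves the claim with $c=\nu(\mathcal I)/2$. ∎

## C Proofs of the Subframe Results

### C.1 Proof of Theorem 4.1

Put $g=m/n$ and $P=gF^*F$. Then $P$ is a projection of rank $m$, and $\sigma_j(F_T)^2=\lambda_j(P_T)/g$. For large $m$, Theorem 3.1 applies to $P$ with $a=g(1-\delta_k)$ and $b=g(1+\delta_k)$. Its failure probability tends to zero for each fixed $\varepsilon$.

**1) Coupling with selection gates.** Give the columns independent uniform labels in $[0,1]$, and let $T$ consist of those with the $s$ smallest labels. Let $T_\pm$ consist of those with labels at most

$$p_\pm=(s\pm s^{2/3})/n.$$

By Chebyshev's inequality, with high probability $T_-\subset T\subset T_+$ and $|T_+\setminus T_-|=o(m)$. Both rates satisfy $p_\pm/g\to y$. By (2), $R(b,p_\pm)/g$ is bounded.

**2) Excluding outliers.** We apply Theorem 3.1 with arbitrarily small fixed $\varepsilon$. Each conclusion below holds with high probability.

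- If $\gamma(1+y)\le1$, then $R(b,p_+)/g\to\sigma_+^2$. Part 1 gives $\sigma_1(F_T)\le\sigma_1(F_{T_+})\le\sigma_++o(1)$.
- If $y<1$, then $L(a,p_+)/g\to\sigma_-^2$. Part 1 and interlacing give $\sigma_s(F_T)^2\ge\lambda_{\min}(P_{T_+})/g\ge\sigma_-^2-o(1)$.
- If $y>1$, then $L(p_-,b)/g\to\sigma_-^2$. Part 2 gives $\sigma_m(F_T)\ge\sigma_m(F_{T_-})\ge\sigma_--o(1)$.

If $y=1$, then $\sigma_-=0$ and no lower bound is needed.

**3) Reaching the edges.** Apply Proposition 3.3 to $T_-$. The matrices $F_TF_T^*$ and $F_{T_-}F_{T_-}^*$ differ by rank $o(m)$. By interlacing, each fixed nonempty open subinterval of $(\sigma_-^2,\sigma_+^2)$ contains an eigenvalue of $F_TF_T^*$ with high probability. That eigenvalue is positive, so it is among the first $\min\{s,m\}$. This proves claims 1 and 2.

**4) The case $\gamma(1+y)>1$.** Here $\gamma>0$, and $|T^c|/m\to y'=1/\gamma-y\in(0,1)$. Tightness gives

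$$F_TF_T^*=g^{-1}I-F_{T^c}F_{T^c}^*.$$

Thus the first $m-(n-s)$ eigenvalues equal $1/g$, and the next is $1/g-\sigma_{n-s}(F_{T^c})^2$. By claim 1 for $T^c$, it tends to

$$\frac1\gamma-\Big(\sqrt{1-\gamma y'}-\sqrt{y'(1-\gamma)}\Big)^2=\sigma_+^2.\qquad\blacksquare$$

### C.2 Proof of Proposition 4.2

We use the classical Dirac comb. Let $\mathcal F$ be the unitary Fourier matrix of order $h^2$, and let $F$ be the direct sum of $32^h$ copies of $[I,\mathcal F]$. This is a tight frame with unit columns, $n=2m$ and $\mu=1/h$. As $h\to\infty$, we have $\mu\log n\to\log32$.

The indicator vector of the multiples of $h$ is fixed by $\mathcal F$. Each copy therefore contains $2h$ linearly dependent columns.

For $s=m/2$, the set $T_-$ of App. C.1 eventually has rate at least $1/5$. It contains these $2h$ columns with probability at least $25^{-h}$, independently for each of the $32^h$ copies. Hence $T$ contains a dependent set with high probability. On the other hand, $\sigma_-=(\sqrt3-1)/2>0$. ∎

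### C.3 Proof of Corollary 4.3

Put $m=|\Omega|$, $g=m/n$ and $\rho=\max|U_{ij}|$. First select the rows with independent Bernoulli$(g)$ variables $\xi_l$. The projection $P=U^*\operatorname{diag}(\xi)U$ satisfies

$$(P-gI)_{ij}=\sum_l(\xi_l-g)\overline{U_{li}}U_{lj},\qquad \sum_l|U_{li}U_{lj}|^2\le\rho^2.$$

By Hoeffding's inequality, the real and imaginary parts each exceed $t$ in modulus with probability at most $2e^{-2t^2/\rho^2}$. Take $t=2\rho\sqrt{\log n}$. Then all entries of $P-gI$ have modulus at most $3\rho\sqrt{\log n}$, except with probability $4n^{-6}$.

Conditioning on $\sum_l\xi_l=m$ makes the row set uniform. It multiplies the failure probability by at most $n+1$, since $m$ is a mode of this binomial sum.

Let $F$ be $g^{-1/2}$ times the rows of $U$ in $\Omega$. It is a tight frame, and on the above event

$$\delta_k(F)\le3k\rho\sqrt{\log n}/g=k\cdot o(1/\log n).$$

Theorem 4.1 holds for every deterministic sequence of frames obeying this bound, so its convergence is uniform over them. Apply it conditionally on $\Omega$, with $y=p/\gamma$, and multiply by $\sqrt g$. This gives convergence in probability. Since $\|U_{\Omega T}\|\le1$, the expectations converge too. ∎

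### C.4 Proof of Corollary 5.1

Let $\mu=\max|A_{ij}|$. Choose $k$ with $k/\log n\to\infty$ and $k\mu\to0$. Put

$$\mathbf K=\frac12\begin{pmatrix}I&A\\A^*&I\end{pmatrix},$$

and group coordinates $i$ and $n+i$ into one block. Then $0\preceq\mathbf K\preceq I$, and $\|\Pi_S\mathbf K\Pi_S\|\le(1+k\mu)/2$ for $|S|\le k$.

For one class $T$, take $Q_i=\mathbf 1_{i\in T}I_2$. Apply Lemmas B.1(2) and B.2 with $J=Q$, $M=Q\mathbf KQ$ and $\lambda_-=0$. With high probability $T$ is nonempty and

$$\frac{1+\|A_T\|}2=\|Q\mathbf KQ\|\le R\Big(\frac12,\frac1r\Big)+o(1)=\frac12+\frac{\sqrt{r-1}}r+o(1).$$

A union bound over the $r$ classes proves the upper bound.

If $A$ is a symmetric conference matrix divided by $\sqrt{n-1}$, then $I+A$ is the Gram matrix of an equiangular tight frame with $\gamma=1/2$. For $y=2/r$ we have $\sigma_+^2=1+2\sqrt{r-1}/r$, so Proposition 3.3 gives the matching lower bound. ∎

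### C.5 Proofs of Theorem 5.2 and Corollary 5.3

We use the matrix Chernoff inequality [26]. Suppose $W$ is a sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $\rho$, and $\mathbb EW=I$. Then

$$\mathbb P(\|W-I\|>t)\le2me^{-t^2/(3\rho)}\qquad(0<t<1).$$

*Proof of Theorem 5.2.* Let $n=\lceil m\log^2m\rceil$, $\Psi=[\psi_1,\dots,\psi_n]$ and $W=(m/n)\Psi\Psi^*$. By the Chernoff inequality and a union bound over pairs, with high probability

$$\|W-I\|\le(\log m)^{-1/4},\qquad \max_{i\ne j}|\psi_i^*\psi_j|\le\mu.$$

On this event, $F=W^{-1/2}\Psi$ is a tight frame. The singular values of $F_S$ and $\Psi_S$ agree up to a factor $1+o(1)$, uniformly in $S$. Since $\mu\log n\to0$, the frames $F$ are locally dominant, with deterministic bounds on $\delta_k$.

Let $T$ be an independent uniform set of $s$ columns. As in App. C.3, apply Theorem 4.1 conditionally on $\Psi$, now with $\gamma=0$. The extreme singular values of $F_T$, and hence of $\Psi_T$, tend to $|1\pm\sqrt y|$. Finally, $\Psi_T$ has the same distribution as $[\psi_1,\dots,\psi_s]$. ∎

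*Proof of Corollary 5.3.* The product vector has unit norm and satisfies $\mathbb E\psi\psi^*=I/m$. Let $c$ be the inner product of two independent factors. For the real and complex spheres, respectively,

$$\mathbb E|c|^{2q}=\prod_{j=0}^{q-1}\frac{2j+1}{2j+d},\qquad \mathbb E|c|^{2q}=\prod_{j=0}^{q-1}\frac{j+1}{j+d}.$$

In both cases $\mathbb E|c|^8\le105/d^4$. The same bound holds for sign vectors, by comparison with Gaussian moments. It is at most $d^{-3}$ when $d\ge105$.

For each of the finitely many remaining dimensions $d\ge2$, the spherical moments tend to zero as $q\to\infty$. Since $|c|\le1$, there is therefore an absolute constant $q\ge4$ with $\mathbb E|c|^{2q}\le d^{-3}$ in all the stated cases.

Inner products multiply across independent factors, so $\mathbb E|\psi_1^*\psi_2|^{2q}\le m^{-3}$. With $\mu=(\log m)^{-2}$, Markov's inequality gives

$$\mathbb P(|\psi_1^*\psi_2|>\mu)\le m^{-3}(\log m)^{4q}.$$

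Theorem 5.2 now applies. ∎
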